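# The Gangster Bound for the Quadratic Assignment Problem with Random Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gangster relaxation is the basic semidefinite programming, SDP, relaxation of the quadratic assignment problem, QAP. We study it on large symmetric instances with independent, identically distributed subgaussian flows and no linear term. The quantity of interest is the *depth* of the bound below the average cost of an assignment.

Suppose the distances are sampled from a difference of continuous positive semidefinite kernels on a compact space, as Euclidean and grid distances are. Then the depth divided by $n^{3/2}$ converges, and we give a variational formula for the limit. For Gaussian flows we do the same for the doubly nonnegative relaxation. A different formula for the gangster bound, in terms of the semicircle law, holds simultaneously for all distance matrices with constant row sums.

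It follows that, for continuous distances of negative type, the gangster bound improves on the projected eigenvalue bound at leading order exactly when the mean distance from a location to the others is not constant in the limit. Asymptotically it removes at most half of that bound's depth.

## 1 Introduction and Notation

### 1.1 Introduction

The QAP models the following task.

> There are $n$ facilities and $n$ locations. Facilities $i,j$ exchange a flow $A_{ij}$, and locations $a,b$ lie at distance $B_{ab}$. One facility is placed at each location, and every pair is charged flow times distance. We look for the cheapest placement.

In trace form, one minimizes $\operatorname{trace}AXBX^t$ over the permutation matrices $X$.

Branch and bound methods need strong lower bounds for this minimum. Zhao's thesis [ZHA96], see also [ZKRW98], obtained one by restricting an SDP to its minimal face and imposing the gangster constraints. It improved on the projected eigenvalue bound [HRW92] in all the tests reported there. For the Nugent problem [NVR68] of size 30, with optimal value 6124, it raised the bound from 5266 to 5648. Adding nonnegativity gives the doubly nonnegative, DNN, bound used in current solvers, see e.g. [HNT26].

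Such tests do not tell us what the bounds are for large problems, or whether their advantage persists. On typical random instances all assignments have the same cost to first order [BF85], so the informative quantity is how far a bound lies below the average cost. This paper has two aims:

- find this depth for random flows, both for geometric distances and for distance matrices of large rank;
- decide when it is smaller than the depth of the eigenvalue bound.

The closest earlier work concerns the max-cut and bisection relaxations. Montanari and Sen [MS16] showed that the max-cut SDP of a Gaussian matrix asymptotically equals its eigenvalue bound. For planted models in which the two differ, Javanmard, Montanari and Ricci-Tersenghi [JMR16] made nonrigorous predictions. Musipatla, O'Donnell, Schramm and Wu [MOSW22] combined duality with strong convergence to find SDP values on random lifts. The QAP has further difficulties: the cost $A\otimes B$ has an indefinite factor $B$, the local blocks grow with $n$, and good dual multipliers depend on the flows.

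Several of our tools are borrowed.

- Rank reduction followed by Lindeberg replacement is from [MS16], see also [CHA05].
- Revealing a Gaussian matrix one product at a time, and the resulting covariance recursion, are from [BOL14, BM11].
- Sums of successive iterates serve as SDP solutions in [FM17].
- The expression in our first formula is the linearization familiar from Gaussian comparison [GOR85], although we use no comparison inequality.
- Our second formula is a continuous relative of the eigenspace relaxation of [DST15].

Section 2 states the results. Section 3 studies the feasible set. Sections 4 and 5 construct matching primal and dual solutions, and Section 6 adds nonnegativity. Section 7 treats arbitrary rank, and Section 8 compares the bounds.

### 1.2 Notation

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean or trace inner product and its norm. The operator, trace and $L^2$ norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_2$. The vector of ones is $e$, $E=ee^t$, and $P=I-E/n$. The same projection in order $k$ is $P_k$. Limits of random quantities are in probability, and *whp* means with probability tending to one.Both $A$ and $B$ are symmetric with zero diagonal. The flows $A_{ij}$, $i<j$, are independent with one fixed subgaussian law, of mean $\bar a$ and variance $\sigma^2>0$. We define $W$ by
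$$A=\bar a(E-I)-\sigma\sqrt n\,W .$$
A *GOE matrix* is symmetric with independent centered Gaussian entries, of variance $1/n$ above the diagonal and $2/n$ on it. Its diagonal has norm $o(1)$. The semicircle law on $[-2,2]$ is $\nu$.

We use two known facts.

**(F1)** $\|W\|\to2$, and $\max_i|f(W)_{ii}-\int f\,d\nu|\to0$ for every continuous $f$. See e.g. [BK16].

**(F2)** Let $W'$ be GOE and let $K$ be a fixed symmetric $k\times k$ matrix. Let $\Lambda_1,\dots,\Lambda_n$ be deterministic symmetric $k\times k$ matrices that take finitely many fixed values, each with a positive limiting frequency. Then the eigenvalue distribution of $\bigoplus_i\Lambda_i-W'\otimes K$ converges, and the smallest eigenvalue tends to the left end of the support of the limit. This is a case of strong asymptotic freeness [FSW21], the real version of [HT05, MAL12].

## 2 The SDP Relaxation and the Main Results

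A feasible point $Y$ of the gangster relaxation is the Gram matrix of a unit vector $v_0$ and vectors $v_{ia}$ such that
$$\sum_a v_{ia}=v_0=\sum_i v_{ia},\qquad v_{ia}\perp v_{ib}\ (a\ne b),\qquad v_{ia}\perp v_{ja}\ (i\ne j).\tag{2.1}$$
The sums express the minimal face, and the orthogonality relations are the gangster constraints. The numbers $x_{ia}=\langle v_0,v_{ia}\rangle=|v_{ia}|^2$ form a doubly stochastic matrix. The bound is the minimum of $\sum A_{ij}B_{ab}\langle v_{ia},v_{jb}\rangle$. The DNN relaxation also requires $Y\ge0$ entrywise.

The average cost of an assignment is the objective value at the barycenter [ZHA96, Theorem 3.2],
$$\hat Y=y_0y_0^t+\tfrac1{n-1}\bigl(0\oplus P\otimes P\bigr),\qquad y_0=(1,\ e\otimes e/n).$$
Let $D$, $D_+$ and $D_{\rm eig}$ denote this average minus the gangster, DNN and projected eigenvalue bound, respectively. The mean flow contributes the same amount at every feasible point, so
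$$\frac{D}{\sigma\sqrt n}=\max_Y\mathcal E(Y)-\mathcal E(\hat Y),\qquad \mathcal E(Y):=\sum W_{ij}B_{ab}\langle v_{ia},v_{jb}\rangle .\tag{2.2}$$
Note that changing the diagonal of $B$ does not change $\mathcal E$.

We now describe the limit when the locations fall into $k$ classes, with proportions $\alpha_c>0$ and a symmetric $k\times k$ distance matrix $K$. Let $V$ be a square-integrable random $k\times r$ matrix, with rows $v_1,\dots,v_k$ and first column $x$. Let $v_0$ be the first unit vector of $\mathbb R^r$.

**Definition 2.1** The matrix $V$ is *admissible* if
$$VV^t\preceq\operatorname{Diag}(x)\quad\text{and}\quad e^tx=1\quad\text{almost surely},\tag{A1}$$
$$|\mathbb E\,\psi v_c|^2\le\alpha_c\,\mathbb E\,\psi^2x_c\quad\text{for all $c$ and all bounded random variables $\psi$.}\tag{A2}$$
A *Gaussian partner* of $V$ is a centered Gaussian matrix $G$, coupled to $V$ in any way, with $\mathbb E\,G_{cs}G_{du}=\mathbb E\,V_{cs}V_{du}$ for all indices. We put
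$$\gamma(K,\alpha):=\sup\bigl\{\,2\,\mathbb E\langle V,KG\rangle:\ r\ge1,\ V\text{ admissible},\ G\text{ a Gaussian partner of }V\bigr\}.$$
With $\tilde V$ an independent copy of $V$, let $\delta_+(V)=\sum_{c,d}\mathbb E\max(0,-\langle v_c,\tilde v_d\rangle)$. Then $\gamma_+(K,\alpha)$ is the limit, as $\delta\downarrow0$, of the same supremum restricted to $\delta_+(V)\le\delta$.

**Theorem 2.1** *Let $\mathcal S$ be a compact metric space and $b(s,s')=\langle\varphi(s),J\varphi(s')\rangle$, where $\varphi$ is a continuous map into a Hilbert space and $J$ is bounded and self-adjoint. Let $B_{ab}=b(s_a,s_b)$ for $a\ne b$, where the empirical distribution of the deterministic points $s_1,\dots,s_n$ converges to $\mu$.*

1. *If $\mathcal S=\{1,\dots,k\}$, $b=K$ and $\mu=\alpha>0$, then $D/(\sigma n^{3/2})\to\gamma(K,\alpha)$.*
2. *In general, $D/(\sigma n^{3/2})\to\gamma(b,\mu):=\lim\gamma(K,\alpha)$, where the limit is taken along discretizations of $(b,\mu)$ with mesh tending to zero.*
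3. *If the flows are Gaussian, both statements also hold for $D_+$ and $\gamma_+$.*

Here a discretization partitions $\mathcal S$ into finitely many cells with $\mu$-null boundaries. The vector $\alpha$ lists the positive masses, and $K$ evaluates $b$ at one point of each such cell. No definiteness is assumed of $K$.

For the second formula, let $\mathcal Z$ be the space of symmetric matrices with zero diagonal and zero row sums. Let $\Pi$ be the orthogonal projection onto $\mathcal Z$, and let $B_0=\Pi(B)$. Define
$$\Gamma(B):=\sup\Bigl\{\int\lambda\,\langle B_0,C(\lambda)\rangle\,d\nu(\lambda):\ C(\lambda)\succeq0,\ \ C(\lambda)-P\in\mathcal Z,\ \int C\,d\nu=P\Bigr\}.$$

**Theorem 2.2** *For every $\varepsilon>0$, whp all $B$ satisfy*
$$\Bigl|\frac D{\sigma\sqrt n}-\Gamma(B)\Bigr|\le\varepsilon\,\Gamma(B)+\frac{5\,|PBe|}{\sqrt n}.$$
*Moreover, $\frac13\|B_0\|_*\le\Gamma(B)\le2\|B_0\|_*$ for large $n$.*

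Thus $D=(1+o(1))\sigma\sqrt n\,\Gamma(B)$ if $B$ has constant row sums. The same holds if $B$ has bounded entries and $\|B_0\|_*/n\to\infty$.

**Theorem 2.3**

1. *In the setting of Theorem 2.1, let $b$ be of negative type, i.e. $b(s,s')=|\phi(s)-\phi(s')|^2$ with $\phi$ continuous and $\int\phi\,d\mu=0$. Put $\tau=\int|\phi|^2d\mu$. For a coupling of $s\sim\mu$ with a standard normal $z$, put $\rho=\mathbb E[\,|\phi(s)|^2\mid z\,]$. Let $\ell=\sup\mathbb E\,z\rho$, where suprema are over such couplings. Then $D_{\rm eig}/(\sigma n^{3/2})\to4\tau+2\ell$, and*
$$\max(4\tau,2\ell)\le\gamma_+(b,\mu)\le\gamma(b,\mu)\le\sup\mathbb E\bigl[2z\rho+4\sqrt{\tau\rho}\,\bigr].\tag{2.3}$$
*We have $\gamma(b,\mu)<4\tau+2\ell$ if and only if $\int b(s,s')\,d\mu(s')$ is not $\mu$-almost surely constant.*
2. *If $b$ is the squared Euclidean distance and $\mu$ is invariant under permutations and sign changes of the coordinates, then the last two inequalities in (2.3) are equalities.*
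3. *If $B$ has constant row sums and its spectral projections have constant diagonals, e.g. if $B$ is vertex-transitive, then $D=(1+o(1))D_{\rm eig}$.*

**Example 2.1** Take the Manhattan distance on a grid that fills the unit square, as in the Nugent problems. Then $\tau=1/3$ and $|\phi(s)|^2=\frac16+|s-(\frac12,\frac12)|^2$. The latter has variance $1/90$, so $0<\ell\le90^{-1/2}$. In the limit, the gangster bound removes a positive fraction of the depth of the eigenvalue bound, but less than 14%.

## 3 Geometry of the Feasible Set

Condition (A1) implies $|v_c|^2\le x_c$, $|V|\le1$ and $\sum_cv_c=v_0$. Given (A1), the Cauchy–Schwarz inequality shows that (A2) is equivalent to
$$\mathbb E\,[v_cv_c^t/x_c]\preceq\alpha_cI\qquad(0/0:=0).\tag{3.1}$$
So admissibility depends only on the law of $V$, and conditional expectations preserve it.

### 3.1 Moving Towards the Barycenter

We measure the failure of admissibility by
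$$\eta(V)=\lambda_{\max}(VV^t-\operatorname{Diag}x)_++(1-e^tx)_+,$$
$$\delta(V)=\mathbb E\,\eta(V)+\sum_c\sup_{|\psi|\le1}\bigl(|\mathbb E\psi v_c|^2-\alpha_c\mathbb E\psi^2x_c\bigr).$$
Since $0\le|\sum_cv_c-v_0|^2\le1-e^tx+k\eta$, we have
$$\Bigl|\sum_cv_c-v_0\Bigr|^2\le(k+1)\eta,\qquad|V|^2\le1+2k\eta.\tag{3.2}$$

**Lemma 3.1** *Let $\min_c\alpha_c\ge\alpha_*>0$ and $0<\varepsilon<1$. Suppose $\delta(V)$ is small enough in terms of $k,\alpha_*,\varepsilon$ only. Then there is an admissible $V'$, of the same size and on the same probability space, with $\|V'-V\|_2\le3\varepsilon$, $\mathbb EV'=\alpha v_0^t$ and*
$$\operatorname{Diag}x'-V'V'^t\succeq\tfrac12\varepsilon\alpha_*P_k,\qquad\alpha_c\mathbb E\psi^2x'_c-|\mathbb E\psi v'_c|^2\ge\tfrac12\varepsilon\alpha_*^2\operatorname{Var}\psi.\tag{3.3}$$

**Proof.** Here $o(1)$ tends to zero with $\delta=\delta(V)$. On the event $\eta(V)>\sqrt\delta$, replace $V$ by $\alpha v_0^t$. Then subtract $(\sum_cv_c-v_0)/k$ from each row. Call the result $U$, with rows $u_c$ and first column $y$. By (3.2) and Markov's inequality, $\|U-V\|_2=o(1)$. Also $\eta(U)=o(1)$ and $|U|\le2$ everywhere, and $\delta(U)=o(1)$.

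Taking $\psi=1$ gives
$$\sum_c|\mathbb Eu_c-\alpha_cv_0|^2/\alpha_c=\sum_c|\mathbb Eu_c|^2/\alpha_c-1\le o(1).$$
If $\mathbb E\psi^2=1$, truncating $\psi$ at $\pm L$ changes $\mathbb E\psi u_c$ by at most $2/L$. Since $y_c\ge-\eta(U)$, letting $L$ grow slowly gives, for all $\psi$,
$$|\mathbb E\psi u_c|^2\le\alpha_c\mathbb E\psi^2y_c+o(1)\,\mathbb E\psi^2.\tag{3.4}$$
Now put
$$V'=(1-\varepsilon)(U-\mathbb EU)+\alpha v_0^t=(1-\varepsilon)U+\varepsilon\alpha v_0^t+o(1).\tag{3.5}$$

The map $U\mapsto\operatorname{Diag}y-UU^t$ is concave in the Löwner order, and its value at $\alpha v_0^t$ is at least $\alpha_*P_k$. Its value at $V'$ annihilates $e$, because the rows of $V'$ sum to $v_0$. This gives the first part of (3.3).

The second part is unchanged by adding a constant to $\psi$, because $\mathbb Ev'_c=\alpha_cv_0$. For $\mathbb E\psi=0$ we have $\mathbb E\psi v'_c=(1-\varepsilon)\mathbb E\psi u_c$, and it follows from (3.4) and (3.5). □

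### 3.2 Aggregating the Locations

Suppose the locations fall into classes of sizes $m_c$, with $m_c/n\to\alpha_c$, and that distances between classes are given by $K$. Regard $\{1,\dots,n\}$ as a probability space with the uniform measure, and use the proportions $m_c/n$ in (A2). Put
$$\mathcal E_W(V)=\frac1n\sum_{i,j}W_{ij}\langle V_i,KV_j\rangle,\qquad\gamma_n(W)=\sup_{V\text{ admissible}}\mathcal E_W(V).$$
The quadratic form $\mathcal E_W$ has norm at most $\|W\|\|K\|$ on $L^2$. Hence Lemma 3.1 changes it by only $O(\varepsilon)$.

**Lemma 3.2** $\frac1n\max_Y\mathcal E(Y)-\gamma_n(W)\to0$.

**Proof.** Given (2.1), let $v_{ic}$ be the sum of the $v_{ia}$ over class $c$. Then (A1) holds. So does (A2), since
$$\Bigl|\sum_i\psi_iv_{ic}\Bigr|^2\le m_c\sum_{a\in c}\Bigl|\sum_i\psi_iv_{ia}\Bigr|^2=m_c\sum_i\psi_i^2x_{ic}.$$
The objective values agree.

Conversely, by Lemma 3.1 we may start from a $V$ that satisfies (3.3). Let $C_i=\operatorname{Diag}x_i-V_iV_i^t$, with average $\bar C$. For large $n$, the matrices
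$$C_i'=\frac{C_i-\bar C/(n-1)}{1-2/n}$$
satisfy $0\preceq C'_i\preceq2I$. The matrix $(P\otimes I)(\bigoplus_iC'_i)(P\otimes I)$ has diagonal blocks $C_i$, and its other blocks are $O(1/n)$. Append to the $v_{ic}$ new coordinates with this Gram matrix. This changes $\mathcal E_W$ by $\frac1n\sum_i(PWP)_{ii}\operatorname{trace}KC_i'=O(\|W\|/\sqrt n)$.

Now $v_{i1},\dots,v_{ik}$ are orthogonal with sum $v_0$, and $\sum_iv_{ic}=m_cv_0$. By (3.3), the matrix
$$\Delta_c=m_c\operatorname{Diag}(x_{ic})_i-(\langle v_{ic},v_{jc}\rangle)_{ij}$$
is at least $(n\varepsilon\alpha_*^2/2-2)P\succeq0$. Also $\Delta_ce=0$. Choose vectors $u_{ic}$ with Gram matrix $\Delta_c$, and vectors $t_a$, $a\in c$, with Gram matrix $P_{m_c}/(m_c(m_c-1))$. Using a new orthogonal space for each class, set
$$v_{ia}=v_{ic}/m_c+u_{ic}\otimes t_a.\tag{3.6}$$
Direct substitution verifies (2.1), and aggregation returns the $v_{ic}$. □

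**Lemma 3.3** *If $W^G$ is GOE, then $\gamma_n(W)-\gamma_n(W^G)\to0$.*

**Proof.** Write an admissible matrix as $V=[x,w]$. Replace $w$ by $w\Xi$, where $\Xi$ has $r$ columns and independent $N(0,1/r)$ entries. Each inner product of two rows keeps its mean and has variance at most $2/r$. So the expected value of $\delta$ is $O(r^{-1/2})$. The change in $\mathcal E_W$ is a centered Gaussian quadratic form of variance at most $2\|W\|^2\|K\|^2/r$. By Lemma 3.1, we may therefore fix the number of columns at a cost of $O(\varepsilon)$. At a further cost of $O(\varepsilon)$, we may pass to an $\varepsilon$-net of the admissible set in $L^2$. This net is deterministic and has $e^{O(n)}$ points.

The maximum of $n\mathcal E_W$ over the net is $2\|K\|$-Lipschitz in each $W_{ij}$. Its variance is thus $O(n)$, by the Efron–Stein inequality. Replacing the maximum by $\beta^{-1}\log\sum\exp(\beta n\mathcal E_W)$ costs $O(n/\beta)$. The third derivatives of this function are $O(\beta^2)$. So replacing the entries by Gaussians, one at a time, changes its mean by $O(\beta^2\sqrt n)$ in total. Divide by $n$, let $n\to\infty$, and then let $\beta\to\infty$ and $\varepsilon\to0$. □

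## 4 A Limiting Relaxation

Let $z_1,z_2,\dots$ be independent standard normal variables, and let $H$ be their $L^2$ space. Enumerate its orthonormal basis of Hermite monomials as $h_1=1,h_2,\dots$. Choose indices $j_t$, with $j_{t+1}\ge j_t+2$, so that $h_t$ depends only on the $z_j$ with $j<j_t$. The variables whose index is not some $j_t$ are called *free*. Let $\mathcal F_T$ be the $\sigma$-field generated by $z_1,\dots,z_T$.

Define an isometry $\xi$ of $H$, and a self-adjoint operator $S$, by
$$\xi h_t=z_{j_t},\qquad S=\xi+\xi^*.$$
They act entrywise on matrices. All the variables $\xi f$ are jointly Gaussian and independent of the free variables. For $V$ with entries in $H$, put
$$\mathcal E_\infty(V)=\mathbb E\langle V,K\,SV\rangle=2\,\mathbb E\langle V,K\,\xi V\rangle .$$
Since $\xi V$ is a Gaussian partner, $\mathcal E_\infty(V)\le\gamma(K,\alpha)$ for admissible $V$.

### 4.1 Sampling

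Take $n$ independent samples of the sequence $(z_j)$. For $f\in H$, let $f^n\in\mathbb R^n$ list the $n$ values of $f$.

**Lemma 4.1** *One can construct a GOE matrix $W$ from the samples so that:*

a) *$|Wf^n-(Sf)^n|^2/n\to0$ for each $f\in H$;*

b) *for each fixed $T$ there is a GOE matrix $W'$, independent of $z_1^n,\dots,z_T^n$, whose quadratic form agrees with that of $W$ on the orthogonal complement of $\{h_t^n:j_t\le T\}$;*

c) *if $z_j$ is free, then $z_j^n$ is independent of $(W,z_1^n,\dots,z_{j-1}^n)$.*

**Proof.** Orthonormalize $h_1^n,\dots,h_n^n$, which are almost surely linearly independent, to get $u_1,\dots,u_n$. Let $\Pi_t$ project onto the orthogonal complement of $u_1,\dots,u_t$. With $y_t=z_{j_t}^n/\sqrt n$, set
$$W=\sum_{t=1}^n\bigl(u_t(\Pi_ty_t)^t+\Pi_ty_tu_t^t+\sqrt2\,\langle u_t,y_t\rangle u_tu_t^t\bigr).$$
Condition on the $z_j^n$ with $j<j_t$. Then term $t$ has the law of the first row and column of a GOE matrix compressed to the range of $\Pi_{t-1}$, in a basis starting with $u_t$. By backward induction, the sum of the terms from $t$ on has the law of that whole compression.

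For $t=1$ this says that $W$ is GOE. For the first $t$ with $j_t>T$, it gives b), after we complete the compression by independent entries. For $T=j$ it gives c), because the conditional law of $W$ does not involve $z_j^n$.

Finally,
$$Wu_t=\Pi_ty_t+\sqrt2\langle u_t,y_t\rangle u_t+\sum_{s<t}\langle u_t,y_s\rangle u_s.$$
By the law of large numbers, $u_t-h_t^n/\sqrt n\to0$ and $\langle u_t,y_s\rangle\to\mathbb E\,h_tz_{j_s}$. This limit vanishes for $s\ge t$. So a) holds for $f=h_t$. It extends to $H$ by density, since $\|W\|\le3$ whp. □

### 4.2 Primal Solutions

A Gaussian partner may depend on $V$ in any way, whereas $\xi V$ is determined by $V$. We show that this restriction costs nothing, because columns can be added to $V$.

Call a $\sigma$-field $\mathcal G$ *causal* if it is generated by finitely many free variables and by $\xi(\mathcal U)$, where $\mathcal U\subset H$ is a finite-dimensional space of $\mathcal G$-measurable functions. For example, $\mathcal F_T$ is causal. Covariances of $k\times r$ matrices are taken in $\mathbb R^{kr}$, on which $K$ acts by left multiplication. If a centered matrix $w$ has covariance $C$, we write $\hat C$ for the $k\times k$ matrix $\mathbb E\,ww^t$.

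**Lemma 4.2** *Let $M$, $C\succeq0$ and $R$ be measurable for a causal $\mathcal G$, and put $\Sigma=\mathbb EC$. Suppose that $M$ is admissible with first column $x$, and that*
$$MM^t+\hat C\preceq\operatorname{Diag}x,\qquad R\Sigma R^t\preceq C.$$
*Then there are admissible $V$ with entries in $H$ for which $(\mathcal E_\infty(V),\delta_+(V))$ is arbitrarily close to*
$$\bigl(\mathcal E_\infty(M)+2\,\mathbb E\operatorname{trace}KR\Sigma,\ \ \delta_+(M)\bigr).$$

**Proof.** Let $U=(C-R\Sigma R^t)^{1/2}$. Let $g^0,g^1,\dots$ be disjoint blocks of free variables not used by $\mathcal G$. Define
$$\zeta^1=\Sigma^{1/2}g^0,\qquad w^j=R\zeta^j+Ug^j,\qquad\zeta^{j+1}=\xi w^j.\tag{4.1}$$
We claim that the $\zeta^j$ are independent $N(0,\Sigma)$ variables, independent of $\mathcal G$ and $g^1,g^2,\dots$.

Suppose this holds up to $j$. Given $\mathcal G$, the matrices $w^1,\dots,w^j$ are then independent $N(0,C)$. So $w^j$ has covariance $\Sigma$, and its entries are orthogonal to $\mathcal U$ and to those of the earlier $w$'s. Since $\xi$ is an isometry, $\zeta^{j+1}$ has covariance $\Sigma$ and is uncorrelated with $\xi(\mathcal U)$, with $\zeta^2,\dots,\zeta^j$ and with the free variables. These are jointly Gaussian, which proves the claim.

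Split the sequence into blocks of $L$ consecutive terms, and let $\bar w^p$ be the sum of block $p$ divided by $\sqrt L$. Then
$$\mathcal E_\infty(\bar w^p)=2(1-1/L)\,\mathbb E\operatorname{trace}KR\Sigma.\tag{4.2}$$
Put $V=[M,\ \bar w^1/\sqrt N,\dots,\bar w^N/\sqrt N]$. Its value is $\mathcal E_\infty(M)$ plus (4.2).

As $N\to\infty$, $VV^t\to MM^t+\hat C$ in $L^1$. By Bessel's inequality, the new columns add at most $1/N$ to $|\mathbb E\psi v_c|^2$ when $|\psi|\le1$. They add $O(N^{-1/2})$ in $L^2$ to $\langle v_c,\tilde v_d\rangle$. Hence $\delta(V)\to0$ and $\delta_+(V)\to\delta_+(M)$. Take $L$ large and apply Lemma 3.1. □

**Theorem 4.1** *Let $V$ be admissible with Gaussian partner $G$, and let $\varepsilon>0$. There is an admissible $V'$ with entries in $H$ such that*
$$\mathcal E_\infty(V')\ge2\,\mathbb E\langle V,KG\rangle-O(\varepsilon),\qquad\delta_+(V')\le\delta_+(V)+\varepsilon.$$

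**Proof.** Let $Q$ be the covariance of $G$, so that $\operatorname{trace}Q\le1$. We define $0=Q_0\preceq Q_1\preceq\dots\preceq Q$ recursively. Given $Q_0,\dots,Q_t$, realize $G$ as the end point of a Gaussian walk $G_0=0,G_1,\dots,G_t,G$, with independent increments and $\operatorname{Cov}G_s=Q_s$. Draw $V$ from its conditional law given $G$. Then
$$M_s=\mathbb E[V\mid G_0,\dots,G_s]=f_s(G_s)$$
is a martingale, and $f_s$ depends only on $Q_s$. Let $Q_{t+1}$ be the second moment matrix of $M_t$. Jensen's inequality gives $Q_t\preceq Q_{t+1}\preceq Q$.

For $s\le t$, the mixed second moment of $M_s$ and $M_t$ is $Q_{s+1}$. This is also the mixed second moment of $G_{s+1}$ and $G_{t+1}$. By induction, the sequence
$$G'_0=0,\qquad G'_{t+1}=\xi f_t(G'_t)$$
therefore has the same law as $(G_t)$. The $\sigma$-field generated by $G'_1,\dots,G'_t$ is causal.

Choose $t$ with $\operatorname{trace}(Q_{t+1}-Q_t)\le\varepsilon^2$. Let $C=\operatorname{Cov}(V\mid G_t)$, so that $\Sigma=\mathbb EC=Q-Q_{t+1}$. The variable $\zeta=G-G_{t+1}$ is $N(0,\Sigma)$ and independent of $G_t$. Let $R\zeta$ be the linear regression of $V-M_t$ on $\zeta$, conditionally on $G_t$. Then $R\Sigma R^t\preceq C$, and
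$$\mathbb E\langle V,KG\rangle=\mathbb E\langle M_t,KG_{t+1}\rangle+\mathbb E\operatorname{trace}KR\Sigma+\mathbb E\langle V-M_t,K(G_{t+1}-G_t)\rangle.$$
The last term is at most $\varepsilon\|K\|$.

The matrices $M_t,C,R$ are functions of $G_t$. Evaluate them at $G'_t$ instead. The first term on the right then equals $\frac12\mathcal E_\infty(M_t)$. Since $M_tM_t^t+\hat C=\mathbb E[VV^t\mid G_t]$, Lemma 4.2 applies. Finally, $\delta_+(M_t)\le\delta_+(V)$ by Jensen's inequality. □

**Corollary 4.1** *For GOE $W$ and every $\varepsilon>0$, whp $\gamma_n(W)\ge\gamma(K,\alpha)-\varepsilon$.*

**Proof.** Take a nearly optimal $V'$ from Theorem 4.1 and sample it. The sample satisfies (A1). Its defect $\delta$ tends to zero, by (3.1) and the law of large numbers. Its value tends to $\mathcal E_\infty(V')$, by Lemma 4.1 a). Now apply Lemma 3.1. □

## 5 Duality Theory

We find multipliers for the limiting relaxation, make them depend on finitely many variables, and then sample them. Write $\gamma=\gamma(K,\alpha)$.

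A *multiplier* consists of a bounded random $k\times k$ matrix $\Lambda\succeq0$, bounded random variables $\theta,d_c\ge0$, and operators $F_c\succeq0$ on $H$ such that
$$\operatorname{trace}(1_\Omega F_c1_\Omega)\le\mathbb E\,d_c1_\Omega\quad\text{for every event }\Omega.$$
By the spectral theorem, this means that $F_c=\sum_l\psi_{cl}\otimes\psi_{cl}$ with $\sum_l\psi_{cl}^2\le d_c$. The Lagrangian is
$$\mathcal L(V)=\mathcal E_\infty(V)-\mathbb E\langle\Lambda,VV^t-\operatorname{Diag}x\rangle-\mathbb E\,\theta(1-e^tx)-\sum_c\bigl(\langle v_c,F_cv_c\rangle-\alpha_c\mathbb E\,d_cx_c\bigr).$$
Define the slack operator $Z=\Lambda+\bigoplus_cF_c-S\otimes K$ on $H^k$, and define $q\in H^k$ by $2q_c=\Lambda_{cc}+\theta+\alpha_cd_c$. With inner products in $H^k$,
$$\mathcal L(V)=2\langle q,x\rangle-\mathbb E\theta-\sum_{\text{columns }f\text{ of }V}\langle f,Zf\rangle.\tag{5.1}$$

**Lemma 5.1** *For every $\varepsilon>0$ there is a multiplier with $\mathcal L(V)\le\gamma+\varepsilon$ for all $V$ with entries in $H$. In particular, $Z\succeq0$.*

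**Proof.** The multipliers with $\|\Lambda\|,\theta,d_c\le\kappa$ form a convex set. It is compact in the weak\* and weak operator topologies, because the trace is lower semicontinuous. On it, $\mathcal L(V)$ is affine and continuous.

Given $V=[x,w]$, $V'=[x',w']$ and $0\le s\le1$, the matrix
$$[\,sx+(1-s)x',\ \sqrt{s(1-s)}\,(x-x'),\ \sqrt s\,w,\ \sqrt{1-s}\,w'\,]$$
has Lagrangian $s\mathcal L(V)+(1-s)\mathcal L(V')$ for every multiplier. Under these conditions, Fan's minimax theorem [FAN53] gives $\min\sup_V\mathcal L=\sup_V\min\mathcal L$.

Let $\Lambda$ be $\kappa$ times the projection onto the positive eigenspace of $VV^t-\operatorname{Diag}x$. Let $\theta=\kappa1_{\{e^tx<1\}}$ and $(F_c,d_c)=\kappa(\psi_c\otimes\psi_c,\psi_c^2)$ with $|\psi_c|\le1$. These choices show that
$$\min\mathcal L(V)\le\mathcal E_\infty(V)-\kappa\,\delta(V).$$
For small $\delta(V)$, the right side is at most $\gamma+\varepsilon$ by Lemma 3.1. For the other $V$, it is negative once $\kappa$ is large, since $\mathcal E_\infty(V)\le2\|K\|(1+2k\delta(V))$ by (3.2). As $\gamma\ge0$, the lemma follows. □

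An approximation of $\Lambda$ in $L^2$ need not preserve $Z\succeq0$. It suffices, however, to preserve it on the following subspace. Let $H_T$ be the closed span of the $\mathcal F_T$-measurable Hermite monomials and of their products with one $z_j$, $j\in\mathcal J$. Here $\mathcal J$ is the smallest set of indices above $T$ that contains the free ones, and contains $j_t$ whenever $j_t>T$ and $h_t\in H_T$.

The space $H_T$ is invariant under $\xi$ and under multiplication by bounded $\mathcal F_T$-measurable functions. It is also invariant under $\xi^*$. Indeed, if $z_{j_t}\in H_T$, then either $j_t\le T$ or $j_t\in\mathcal J$, and in both cases $h_t\in H_T$. Finally, every $f\in H_T^k$ is Gaussian conditionally on $\mathcal F_T$, so
$$\mathbb E[\,|f|^4\mid\mathcal F_T]\le3\,\mathbb E[\,|f|^2\mid\mathcal F_T]^2.\tag{5.2}$$

**Lemma 5.2** *For every $\varepsilon>0$ there are $T$ and an $\mathcal F_T$-measurable multiplier, with finitely many $\psi_{cl}$ and with $\Lambda$ taking finitely many values, such that for all $f\in H_T^k$,*
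$$\langle f,Zf\rangle\ge\varepsilon\|f\|_2^2,\qquad2\langle q,f\rangle-\langle f,Zf\rangle-\mathbb E\theta\le\gamma+O(\varepsilon).$$

**Proof.** Start from Lemma 5.1, and let a prime denote conditional expectation given $\mathcal F_T$. Use $\theta'$, $d_c'$ and finitely many of the $\psi'_{cl}$. By Jensen's inequality, $\sum_l\psi_{cl}'^2\le d_c'$. With enough terms and large $T$, each $F_c$ changes by at most $\varepsilon$ in norm.

Let $\beta=\mathbb E[\,\|\Lambda-\Lambda'\|^2\mid\mathcal F_T]^{1/2}$. Choose an $\mathcal F_T$-measurable $\Lambda^\circ$ with finitely many values such that
$$2\varepsilon I\preceq\Lambda^\circ-\Lambda'-\sqrt3\,\beta I\preceq3\varepsilon I.$$
By (5.2) and the conditional Cauchy–Schwarz inequality, $|\mathbb E\,f^t(\Lambda-\Lambda')f|\le\sqrt3\,\mathbb E\,\beta|f|^2$ for $f\in H_T^k$. Hence the new slack operator satisfies $Z^\circ\succeq Z+\varepsilon I$ as a form on $H_T^k$.

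Martingale convergence gives $\|q^\circ-q\|_2=O(\varepsilon)$ for large $T$. The second inequality now follows from
$$2\langle q^\circ-q,f\rangle-\varepsilon\|f\|_2^2\le\|q^\circ-q\|_2^2/\varepsilon.\qquad\square$$

**Theorem 5.1** *For GOE $W$, $\gamma_n(W)\to\gamma(K,\alpha)$.*

**Proof.** By Corollary 4.1, only the upper bound remains. Sample the multiplier of Lemma 5.2 and replace $S$ by $W$. This gives an operator $Z_n$ on $(\mathbb R^n)^k$, with the inner product divided by $n$. Its norm is bounded whp.

By Lemma 4.1 a) and the law of large numbers, $Z_nf^n-(Zf)^n\to0$ for every $f\in H^k$. Iterating, the spectral measure of $Z_n$ at $f^n$ converges to that of $Z$ at $f$. Since $H_T^k$ is invariant under $Z$,
$$\text{for }f\in H_T^k,\text{ the limiting spectral measure is supported in }[\varepsilon,\infty).\tag{5.3}$$

We claim that $Z_n\succeq\frac12\varepsilon I$ whp. Take a free $z_j$ with $j>T$. By Lemma 4.1 c), $z_j^n$ is a standard Gaussian vector independent of $Z_n$. Place it in each of the $k$ components in turn. The average of the resulting spectral measures has the same limiting moments as the eigenvalue distribution of $Z_n$. By (5.3), the limiting eigenvalue distribution is supported in $[\varepsilon,\infty)$.

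With $W'$ from Lemma 4.1 b), the matrix $\bigoplus_i\Lambda_i-W'\otimes K$ differs from $Z_n$ by bounded rank. So it has the same limiting distribution, and by (F2) it is at least $\frac34\varepsilon I$ whp. Since $F_c\succeq0$, the quadratic form of $Z_n$ is at least $\frac34\varepsilon$ on unit vectors orthogonal to
$$\mathcal U_n=\operatorname{span}\{h_t^n:j_t\le T\}\otimes\mathbb R^k .$$
A unit eigenvector with eigenvalue at most $\varepsilon/2$ would therefore have a projection onto $\mathcal U_n$ bounded away from zero. One of the finitely many, asymptotically orthonormal, generators of $\mathcal U_n$ would then have spectral mass bounded away from zero on $(-\infty,\varepsilon/2]$. This contradicts (5.3) and proves the claim.

For admissible $V$, the sampled Lagrangian is at least $\mathcal E_W(V)-o(1)$. By (5.1),
$$\gamma_n(W)\le\langle q^n,Z_n^{-1}q^n\rangle-\mathbb E\theta+o(1).$$
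The spectral measure at $q^n$ converges, so the first term tends to $\sup_{f\in H_T^k}(2\langle q,f\rangle-\langle f,Zf\rangle)$. Lemma 5.2 gives $\gamma_n(W)\le\gamma+O(\varepsilon)$ whp. □

**Proof of Theorem 2.1, parts 1 and 2.** For bounded $B$, we have $\mathcal E(\hat Y)=O(|e^tWe|)=o(n)$. Part 1 follows from (2.2), Lemmas 3.2 and 3.3, and Theorem 5.1.

For part 2, put $u_i=\sum_a\varphi(s_a)\otimes v_{ia}$. By (2.1),
$$\mathcal E(Y)=\sum_{i,j}W_{ij}\langle u_i,(J\otimes I)u_j\rangle,\qquad\sum_i|u_i|^2=\sum_a|\varphi(s_a)|^2.$$
So moving each $s_a$ to $s'_a$ changes $\mathcal E(Y)/n$, uniformly in $Y$, by at most
$$2\|W\|\,\|J\|\max|\varphi|\,\Bigl(\frac1n\sum_a|\varphi(s_a)-\varphi(s'_a)|^2\Bigr)^{1/2}.\tag{5.4}$$
Move each point to the representative of its cell, and move the $o(n)$ points in null cells to any representative. Since $\varphi$ is uniformly continuous, the limit superior of (5.4) tends to zero with the mesh. By part 1, the numbers $\gamma(K,\alpha)$ are Cauchy, and $D/(\sigma n^{3/2})$ converges to their limit. □

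## 6 The Nonnegativity Constraints

**Proof of Theorem 2.1, part 3.** By (5.4), it suffices to treat $k$ classes. Adding an independent diagonal, of norm $o(1)$, we may take $W$ from Lemma 4.1.

*Upper bound.* Add to the multipliers a symmetric kernel $N_{cd}(\omega,\tilde\omega)\in[0,\kappa]$ on pairs of samples. Add to $\mathcal L$ the term $\sum_{c,d}\mathbb E\,N_{cd}\langle v_c,\tilde v_d\rangle$. In Lemma 5.1 the penalty becomes $\kappa(\delta+\delta_+)$, so the bound becomes $\gamma_++\varepsilon$.

In Lemma 5.2, approximate $N$ in $L^2$, hence in operator norm, by a nonnegative step kernel on a finite $\mathcal F_T$-measurable partition. In Theorem 5.1, enlarge $\mathcal U_n$ by the indicators of this partition, so that the new term vanishes on its orthogonal complement. The new term is nonnegative at every aggregated DNN point. The rest of the proof is unchanged.

*Lower bound.* Here nonnegativity must hold for all pairs of facilities, and not only on average. By Theorem 4.1, there are admissible $V^p$ with entries in $H$ such that $\delta_+(V^p)\to0$ and $\liminf\mathcal E_\infty(V^p)\ge\gamma_+$.

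Take increasing finite $\sigma$-fields, the $T$th contained in $\mathcal F_T$, that together generate all events. Let $\mathbb E_T$ be the corresponding conditional expectations. Passing to a subsequence, we may assume that $a_T=\lim_p\|\mathbb E_TV^p\|_2^2$ exists for all $T$. These numbers increase and are at most one. Fix $T$ with $\sup_{T'}a_{T'}-a_T\le\varepsilon^2$, and write
$$V^p=M+w,\qquad M=\mathbb E_TV^p.$$

There are finitely many atoms and $\delta_+(M)\to0$. So for large $p$, *all* inner products between rows of values of $M$ are at least $-\varepsilon^2\alpha_*^2/2$. Also, for large $p$, the projection of $w$ onto any fixed finite-dimensional subspace of $H$ has norm $O(\varepsilon)$, because that subspace is nearly contained in the range of some $\mathbb E_{T'}$.

Apply this to the image under $S$ of the range of $\mathbb E_T$, and to $\operatorname{span}\{h_t:j_t\le T\}$. Let $w_0$ be the projection of $w$ onto the latter, and let $\zeta=\xi(w-w_0)$. We get
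$$\mathcal E_\infty(V^p)=\mathcal E_\infty(M)+2\,\mathbb E\langle w,K\zeta\rangle+O(\varepsilon).$$
Now use the $k\times k$ matrices $C=\mathbb E_T\,ww^t$ and $\Sigma=\mathbb EC$. The matrix $\zeta$ is independent of $\mathcal F_T$, and $\mathbb E\zeta\zeta^t\preceq\Sigma$. By a Schur complement, $\mathbb E_T\,w\zeta^t=R\Sigma$ for some $R$ with $R\Sigma R^t\preceq C$. Thus $MM^t+C\preceq\operatorname{Diag}x$, where $x$ is the first column of $M$, and
$$\mathcal E_\infty(M)+2\,\mathbb E\operatorname{trace}KR\Sigma\ge\gamma_+-O(\varepsilon).\tag{6.1}$$

Run (4.1) for these matrices, with one column and $\mathcal G=\mathcal F_T$. Projecting $w^j$ onto the range of $\xi$ gives $\xi^*w^j=(\mathbb ER)w^{j-1}$, where $w^0=0$. So the recursion reads
$$w^{j+1}=R\bigl(Sw^j-(\mathbb ER)w^{j-1}\bigr)+Ug^{j+1}.$$
Run the same linear recursion on $(\mathbb R^n)^k$, with $W'$ in place of $S$ and with independent Gaussian vectors $g^j$. Let $\Psi$ be the covariance matrix of $\bar w^1$ with respect to these vectors. Its norm is bounded whp.

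Using $W$ instead of $W'$ would change $\Psi$ by bounded rank. So by Lemma 4.1, (4.2) and the concentration of Gaussian quadratic forms,
$$\tfrac1n\langle W\otimes K,\Psi\rangle\to2(1-1/L)\,\mathbb E\operatorname{trace}KR\Sigma.$$
In the same way, the average of the blocks $\Psi_{ii}$ over each atom tends to the value of $C$ there.

Given the atoms, the entries of $\Psi$ are polynomials of bounded degree in $W'$. They have variance $O(1/n)$, by the Poincaré inequality. By hypercontractivity, they are uniformly within $o(1)$ of their means. The law of $W'$ is invariant under sign changes and permutations of the coordinates. Therefore $\Psi_{ij}=o(1)$ for $i\ne j$ and $\Psi_{ii}=C_i+o(1)$, uniformly.

Append coordinates with Gram matrix $\Psi$ to the sample of $M$. The result has $\delta\to0$ and, for large $L$, value at least $\gamma_+-O(\varepsilon)$ by (6.1). Apply Lemma 3.1. By (3.5), all inner products with $i\ne j$ become at least $\varepsilon^2\alpha_*^2/2-o(1)$. The first step in the converse part of Lemma 3.2 changes them by $O(1/n)$, and (3.6) multiplies them by nonnegative factors. We obtain a DNN point with $\mathcal E(Y)/n\ge\gamma_+-O(\varepsilon)$. □

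## 7 Distance Matrices of Arbitrary Rank

**Proof of Theorem 2.2.** We have $\Pi(M)=P(M-\operatorname{Diag}d)P$, where $d$ solves $((1-2/n)I+E/n^2)\,d=\operatorname{diag}(PMP)$. Hence, in operator norm,
$$\Pi(M)=P\bigl(M-\operatorname{Diag}(\operatorname{diag}M)+O(\|M\|/\sqrt n)\bigr)P.\tag{7.1}$$
Every feasible $C$ and bounded $g$ satisfy $\|\int gC\,d\nu\|\le\sup|g|$. This gives $\Gamma(B)\le2\|B_0\|_*$. By (7.1), the function $C(\lambda)=P+\frac25\operatorname{sgn}(\lambda)\Pi(\operatorname{sgn}B_0)$ is feasible for large $n$. Since $\int|\lambda|\,d\nu=8/(3\pi)$, it gives $\Gamma(B)\ge\frac13\|B_0\|_*$.

Next, $B-B_0=ue^t+eu^t-2\operatorname{Diag}u$, where $(n-2)Pu=PBe$. With $X=(x_{ia})$, this part contributes $2(We)^t(X-E/n)u$ to $\mathcal E(Y)-\mathcal E(\hat Y)$. Whp this is at most $5|PBe|/\sqrt n$ in absolute value. So we may assume $B=B_0$, and then $\mathcal E(\hat Y)=0$.

Take a finite continuous partition of unity $(f_l)$ with $w_l=\int f_l\,d\nu>0$. Put $\lambda_l=w_l^{-1}\int\lambda f_l\,d\nu$ and $g=\sum_l\lambda_lf_l$. Choose the partition so fine that $|g(\lambda)-\lambda|\le\varepsilon$ near $[-2,2]$. The $o(1)$ terms below are uniform in $B$.

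Let $Y$ be feasible, and define $\Phi(F)_{ab}=\sum_{ij}F_{ij}\langle v_{ia},v_{jb}\rangle$. This map preserves positive semidefiniteness. By (2.1),
$$\Phi(I)=I,\qquad\operatorname{diag}\Phi(F)=X^t\operatorname{diag}F.$$
In particular, $\Phi$ does not increase the operator norm of a symmetric matrix. By (F1), the matrices $C_l=\Phi(f_l(W))/w_l\succeq0$ have diagonal entries $1+o(1)$. By (7.1) and $\Pi(I)=0$, the function
$$C(\lambda)=P+(1-\varepsilon)\sum_lf_l(\lambda)\,\Pi(C_l)$$
is feasible for $\Gamma$. Its value is
$$(1-\varepsilon)\langle B,\Phi(g(W))\rangle\ge(1-\varepsilon)\bigl(\mathcal E(Y)-\varepsilon\|B\|_*\bigr).$$

Conversely, let $C$ be feasible, and put $M_l=w_l^{-1}\int f_l\,(C-P)\,d\nu\in\mathcal Z$. Then $P+M_l\succeq0$, $\sum_lw_lM_l=0$ and $\|M_l\|\le1/w_l$. Let
$$Y=\hat Y+\frac{1-\varepsilon}{n-1}\Bigl(0\oplus\sum_l\Pi(f_l(W))\otimes M_l\Bigr).$$
Both tensor factors lie in $\mathcal Z$, so $Y$ satisfies the linear constraints. By (F1) and (7.1), on the range of $P\otimes P$,
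$$P\otimes P+\sum_l\Pi(f_l(W))\otimes M_l=\sum_lPf_l(W)P\otimes(P+M_l)+o(1).$$
Hence $Y\succeq0$ whp. Finally, $\langle W,\Pi(f_l(W))\rangle/(n-1)\to w_l\lambda_l$, so
$$\mathcal E(Y)=(1-\varepsilon)\int g\,\langle B,C\rangle\,d\nu+o(1)\|B\|_*.$$
The two constructions give $\max\mathcal E=\Gamma(B)+O(\varepsilon)\|B\|_*$, which proves the theorem. □

## 8 Comparison with the Eigenvalue Bound

Let $\lambda_s$ and $\beta_s$ be the eigenvalues of $PWP$ and $PBP$ on $e^\perp$, in increasing order. The bound of [HRW92] optimizes the quadratic and linear parts of the projected objective separately. In our notation,
$$\frac{D_{\rm eig}}{\sigma\sqrt n}=\sum_s\lambda_s\beta_s+\frac2n\max_X\,(PWe)^tX\,PBe-\frac{(e^tWe)(e^tBe)}{n^2(n-1)},\tag{8.1}$$
where $X$ ranges over the permutation matrices.

**Proof of Theorem 2.3.** *Part 1.* The matrix $-PBP$ is positive semidefinite with trace $(2\tau+o(1))n$. By compactness, a bounded number of eigenvalues carry all but $\varepsilon n$ of this trace. They are paired with eigenvalues $\lambda_s\to-2$, so the first term of (8.1) is $(4\tau+o(1))n$. The entries of $We$ have asymptotically standard normal empirical law and unit second moment, and $(Be)_a/n=|\phi(s_a)|^2+\tau+o(1)$. So the second term is $(2\ell+o(1))n$. The third is $o(n)$.

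It suffices to prove (2.3) for a discretization, with points $\phi_c$ recentered so that $\sum_c\alpha_c\phi_c=0$. Let $V$ be admissible, with a Gaussian partner whose rows are $g_c$. Since $\sum_cv_c=v_0$, we have $\sum_cg_c=zv_0$ with $z$ standard normal. Put
$$u=\sum_c\phi_c\otimes v_c,\qquad u'=\sum_c\phi_c\otimes g_c,\qquad\rho=\mathbb E\Bigl[\sum_cx_c|\phi_c|^2\Bigm|z\Bigr].$$
This $\rho$ comes from the coupling that draws a class with probabilities $x$. Expanding $K$ gives
$$2\,\mathbb E\langle V,KG\rangle=2\,\mathbb E\,z\rho-4\,\mathbb E\langle u,u'\rangle.\tag{8.2}$$
Condition (A2) with $\psi=1$ gives $\mathbb Ev_c=\alpha_cv_0$, so $\mathbb Eu=0$. Hence $u'$ is uncorrelated with $z$, and so independent of it. By (A1), $\mathbb E[|u|^2\mid z]\le\rho$ and $\mathbb E|u'|^2\le\tau$. The conditional Cauchy–Schwarz inequality now gives the upper bound in (2.3).

For the lower bound $4\tau$, use Lemma 4.2 with $M=\alpha$, $C=\operatorname{Diag}\alpha-\alpha\alpha^t$ and $R=-I$. For the lower bound $2\ell$, let $z=\xi1$. Choose the class as a function of $z$, with law $\alpha$ and with $|\phi_c|$ nondecreasing in $z$. Let $V$ be its indicator vector. Then $u$ is a function of $z$, and the last term of (8.2) vanishes. In both cases $\delta_+$ is zero or arbitrarily small.

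Jensen's inequality shows that the right side of (2.3) is at most $4\tau+2\ell$. Suppose that $\gamma=4\tau+2\ell$. Then there are couplings with $\mathbb E\,z\rho\to\ell$ and
$$\mathbb E(\sqrt\rho-\sqrt\tau)^2=2\tau-2\,\mathbb E\sqrt{\tau\rho}\to0.$$
Hence $\ell=0$, which means that $\int b(s,s')\,d\mu(s')=|\phi(s)|^2+\tau$ is almost surely constant. Conversely, if $\ell=0$, then (2.3) gives $\gamma=4\tau$.

*Part 2.* Use a discretization with the same symmetries, in dimension $d$. Take any coupling of $z=\xi1$ with a class, and average it over the symmetries. This does not change $\rho$. Let $x$ be the conditional law of the class given $z$, let $C=\operatorname{Diag}x-xx^t$, and let $F$ have rows $\phi_c$. By symmetry,
$$F^tx=0,\qquad F^tCF=\rho I/d,\qquad F^t\Sigma F=\tau I/d.$$
Take $M=x$ and $R=-d(\tau\rho)^{-1/2}CFF^t$, with $R=0$ where $\rho=0$. Where $\rho>0$,
$$R\Sigma R^t=CF(F^tCF)^{-1}F^tC\preceq C.$$
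Also $\mathcal E_\infty(M)=2\,\mathbb E\,z\rho$ and $2\operatorname{trace}KR\Sigma=4\sqrt{\tau\rho}$. Since $\delta_+(M)=0$, Lemma 4.2 shows that $\gamma_+$ reaches the upper bound.

*Part 3.* Neither depth changes when we replace $B$ by $B_0$. Split $[-2,2]$ into $n-1$ consecutive intervals of equal $\nu$-mass, with conditional means $\bar\lambda_s$. In an eigenbasis of $B_0$ on $e^\perp$, the diagonal entries of a feasible $C(\lambda)$ are nonnegative, sum to $n-1$, and each integrate to one. By rearrangement, $\Gamma(B)\le\sum_s\bar\lambda_s\beta_s$.

For each spectral projection $Q$ of $B_0$ on $e^\perp$, put $C(\lambda)=(n-1)Q/\operatorname{rank}Q$ on the intervals that belong to its eigenvalue. This is feasible because $Q$ has constant diagonal, and it gives equality. By (F1) and interlacing, $\max_s|\lambda_s-\bar\lambda_s|\to0$. Theorem 2.2 and (8.1) complete the proof. □

## 9 Summary and Discussion

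For random flows, we have found the depth of the gangster bound in two regimes. For geometric distances it is given by a coupling problem with Gaussian variables. For constant row sums, or for bounded distances of large trace norm, it is given by a program over the semicircle law. For continuous distances of negative type, a leading-order advantage over the eigenvalue bound requires that some locations be more central than others.

The results have limits. We obtain no rate of convergence, and for the Manhattan grid we bound $\gamma$ but do not evaluate it. The DNN result assumes Gaussian flows and the kernels of Theorem 2.1. Bounded distance matrices with unequal row sums and trace norm of order $n$ are not covered unless they come from such a kernel. It also remains open whether $\gamma_+=\gamma$ always holds, i.e. whether nonnegativity ever improves the leading term for geometric distances.
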